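# The exact order of the stability index under finite approximations of the disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a discounted Markov controlled process with states in $[0,1]^d$, disturbances in $[0,1]^k$, and actions having a finite label and $p$ continuous coordinates. The data are Lipschitz, and the discount factor times the mean Lipschitz constant in the state is less than one. The known law of the disturbance is replaced by a law with $N$ atoms, and the resulting optimal policy is applied to the original process. The stability inequality in the Dudley metric gives a loss of order $N^{-1/k}$. For all $d,k,p$ we find the exact worst-case order of the least possible loss, uniform in the initial state, both when the new law may depend on the reward and when it may not. For a scalar state, finitely many actions and $k\ge2$, the two orders are $N^{-3/2}$ and $N^{-3/4}$. The second is already forced by an affine recursion.

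**Keywords:** stability index, scenario reduction, Dudley and Kantorovich metrics, lower bounds, discrepancy

**MSC 2020:** 90C31, 90C40, 93E20, 11K38

## 1 Introduction

An optimal control problem is stable if a small error in the model causes only a small loss of reward. For Markov controlled processes, this loss is measured by the *stability index*. One computes the optimal policy of an approximating process, applies it to the original process, and compares the result with the true optimum. Estimates of this kind go back to [2,3], and weak metrics were used in [4].

For bounded rewards and Lipschitz data, Gordienko and Ruiz de Chavez [1] bound the index by a multiple of the Dudley distance between the two disturbance laws. They observe in their Remark 3.1 that the approximating law need not be a statistical estimate. It can be a simplification of a law that is known but hard to work with.

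We ask how good such a simplification can be. We allow $N$ atoms, so that each integral in the optimality equation becomes a sum of $N$ terms.

Two bounds are available. The inequality of [1], together with optimal quantization [5], gives $N^{-1/k}$ for disturbances in $[0,1]^k$. Random sampling gives $N^{-1/2}$ under additional regularity conditions [6]. In stochastic programming, the choice of atoms is known as scenario reduction [7], and [8] adapts it to the problem being solved. We know of no earlier determination of the best possible order for the stability index.

In this article we find that order for Lipschitz processes on a cube, under the assumptions of Section 2. Theorem 1 treats laws that may depend on the dynamics but must serve all rewards. There are three regimes:

- If $k\le d$, quantization has the optimal order.
- If $2\le d<k$, random sampling has the optimal order.
- If $d=1<k$, the optimal order is better than both. With finitely many actions it is $N^{-3/4}$ in every dimension $k\ge2$.

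In the last regime, the lower bound is given by the affine recursion of [1, Example 3]. Theorem 2 treats laws that may also depend on the reward. All these are worst-case orders, and the hard instances depend on $N$. Section 4 shows that the state space must be bounded, which also corrects an inequality stated in [1, Example 3].

Our main upper bounds remove atoms repeatedly by partial colouring. This method was used for zonoids by Matoušek [9] and Siegel [10], and combined with chaining by Mendelson [11]. The exponent in the scalar case is familiar from the discrepancy of half-spaces [12,13]. However, the lower bounds of that theory do not imply ours. They already hold for the uniform law, for which our problem is much easier (Example 2).

## 2 Setting of the problem

Consider the process
$$X_t=F(X_{t-1},a_t,\xi_t),\qquad t=1,2,\dots,\tag{2.1}$$
where the $\xi_t$ are i.i.d. with law $G$. The state, disturbance and action spaces are
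$$\mathfrak X=[0,1]^d,\qquad \mathbf S=[0,1]^k,\qquad A=\{0,\dots,m-1\}\times[0,1]^p,$$
with $d,k\ge1$, $p\ge0$ and $m\ge2$. We write $a=(a^0,a')$ and call $a^0$ the label. All these spaces carry the maximum norm $|\cdot|$.

Fix $\alpha\in(0,1)$, $L\ge1$ and $L_1>0$ with $\alpha L_1<1$. The reward of a policy $\pi$ and the value function are
$$V(x,\pi)=\mathbb E_x^\pi\sum_{t\ge1}\alpha^{t-1}r(X_{t-1},a_t),\qquad V_*(x)=\sup_\pi V(x,\pi).$$

**Assumption 1.** The function $r$ is continuous, $|r|\le1$, and $|r(x,a)-r(z,a)|\le|x-z|$.

**Assumption 2.**

(a) $|F(x,a,s)-F(z,a,s)|\le \bar L_1(s)|x-z|$, where $\bar L_1:\mathbf S\to[0,\infty)$ is measurable and $\int\bar L_1\,dG\le L_1$.

(b) $|F(x,a,s)-F(x,b,s')|\le L(|a-b|+|s-s'|)$.

These are the Lipschitz conditions of [1], with a normalized reward and with Lipschitz dependence on the action added.

The approximating process is (2.1) with another law $\tilde G$ in place of $G$. Its characteristics carry a tilde. By standard results [14], both value functions are continuous and are the unique bounded solutions of their optimality equations:
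$$V_*(x)=\max_aQ(x,a),\qquad Q(x,a)=r(x,a)+\alpha\int V_*(F(x,a,s))\,G(ds).$$
Moreover, there is a stationary policy $\tilde f_*$ that is optimal for the approximating process. The *stability index* is
$$\Delta(x)=V_*(x)-V(x,\tilde f_*)\ge0.$$
All bounds below hold for every choice of $\tilde f_*$. Note that
$$\Delta(x)=V_*(x)-Q(x,\tilde f_*(x))+\alpha\int\Delta(F(x,\tilde f_*(x),s))\,G(ds).\tag{2.2}$$

The following facts come from the proof of [1, Theorem 2].

**Proposition 2.1.** *Under Assumptions 1 and 2, $V_*$ is Lipschitz with constant $(1-\alpha L_1)^{-1}$, and*
$$\sup_x\Delta(x)\le\frac{2\alpha\mu}{(1-\alpha)^2},\qquad \mu=\sup_{x,a}\Big|\int V_*(F(x,a,s))\,(G-\tilde G)(ds)\Big|.$$

**Proof.** The Bellman operator maps $\Lambda$-Lipschitz functions to $(1+\alpha L_1\Lambda)$-Lipschitz functions. This gives the first claim. In the uniform norm,
$$\|V_*-\tilde V_*\|\le\|Q-\tilde Q\|\le\alpha\mu+\alpha\|V_*-\tilde V_*\|,$$
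so $\|Q-\tilde Q\|\le\alpha\mu/(1-\alpha)$. Since $\tilde f_*(x)$ maximizes $\tilde Q(x,\cdot)$, we get $V_*(x)-Q(x,\tilde f_*(x))\le2\alpha\mu/(1-\alpha)$. Now use (2.2). □

Let $\mathcal P_N$ be the set of probability laws with at most $N$ atoms and no continuous part. Positions and weights are arbitrary. The problem is to find the orders of
$$\mathcal D_N=\sup_{F,G}\ \inf_{\tilde G\in\mathcal P_N}\ \sup_r\ \sup_x\Delta(x),\qquad \mathcal R_N=\sup_{F,G,r}\ \inf_{\tilde G\in\mathcal P_N}\ \sup_x\Delta(x),$$
where $r$ and $(F,G)$ range over Assumptions 1 and 2. In $\mathcal D_N$, the law $\tilde G$ is chosen before the reward.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,p,m,\alpha,L,L_1$. Upper bounds are trivial for bounded $N$, since $\Delta\le2/(1-\alpha)$.

## 3 The results

Let $\mathcal U$ be the set of $1$-Lipschitz functions on $\mathfrak X$ that vanish at $0$. The *Kantorovich metric* $W(P,P')$ is the supremum of $\int u\,d(P-P')$ over $1$-Lipschitz functions $u$. For a map $\Phi(y,s)$ with values in $\mathfrak X$, put
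$$\mathbb W_\Phi(G,\tilde G)=\sup_y\sup_{u\in\mathcal U}\int u(\Phi(y,s))\,(\tilde G-G)(ds).$$
This is the largest Kantorovich distance between the images of $G$ and $\tilde G$ under the maps $\Phi(y,\cdot)$. With $y=(x,a)$, Proposition 2.1 gives
$$\sup_r\sup_x\Delta(x)\le\frac{2\alpha}{(1-\alpha)^2(1-\alpha L_1)}\,\mathbb W_F(G,\tilde G).\tag{3.1}$$

**Theorem 1.** *For the class defined by Assumptions 1 and 2, and for $N\ge2$,*
$$\mathcal D_N\asymp\begin{cases}N^{-\frac12-\frac1{2\min\{k,\,p+2\}}},& d=1,\\[2pt] (\log N/N)^{1/2},& d=2<k,\\[2pt] N^{-1/\min\{d,k\}},&\text{in all other cases.}\end{cases}$$
*For $d=1$, the lower bound holds for a recursion of the form $X_t=\beta(\xi_t)X_{t-1}+\varphi(a_t,\xi_t)$.*

The proof uses three lemmas. The first turns an integration error into a wrong decision. Its reward has the form used in reward shaping [15].

**Lemma 3.1.** *Let $\Phi:[0,1]^{d+p}\times\mathbf S\to[0,1/4]^d$ have Lipschitz constant at most $\min\{L_1,1/2\}$, and put*
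$$F(x,a,s)=\Phi(x,a',s)+\tfrac12\mathbf 1\{a^0\ne0\}e_1,\qquad e_1=(1,0,\dots,0).\tag{3.2}$$
*Then Assumption 2 holds for every $G$. Given $G$, $u\in\mathcal U$ and $g\in(0,1]$, there is a reward satisfying Assumption 1 such that $\sup_x\Delta(x)\ge\alpha g/3$ for every $\tilde G$ with*
$$\sup_y\int u(\Phi(y,s))\,(\tilde G-G)(ds)>g.\tag{3.3}$$

**Proof.** Assumption 2 is immediate. Let $v=0$ on $[0,1/4]^d$, and let $v=u(\cdot-e_1/2)$ on the translate of this cube by $e_1/2$. The two cubes are at distance $1/4$ and $|v|\le1/4$, so $v$ is $1$-Lipschitz. Extend it to $\mathfrak X$ with the same bounds, and set
$$3r(x,a)=v(x)-\alpha\int v(F(x,a,s))\,G(ds)-\alpha g\,\mathbf 1\{a^0\ne0\}.$$
Assumption 1 holds, and $V_*=v/3$ solves the optimality equation. Thus $V_*(x)-Q(x,a)=\alpha g/3$ whenever $a^0\ne0$.

Suppose that $\tilde f_*$ uses the label $0$ at every state. Then its first reward is $v(x)/3$ and all its later rewards vanish, so $\tilde V_*=v/3$. For $a^0\ne0$, the inequality $\tilde Q(x,a)\le\tilde V_*(x)$ now reads
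$$\int u(\Phi(x,a',s))\,(\tilde G-G)(ds)\le g,$$
contrary to (3.3). Hence $\tilde f_*$ uses a nonzero label at some state, and (2.2) applies there. □

For the second lemma we recall the theorem of Lovett and Meka [16]. If $v_l\in\mathbb R^n$ and $c_l\ge0$ are finitely many vectors and numbers with $\sum_l e^{-c_l^2/16}\le n/16$, then there is $\chi\in[-1,1]^n$ such that $|\langle\chi,v_l\rangle|\le c_l\|v_l\|_2$ for all $l$, and $|\chi_i|=1$ for at least $n/2$ indices. (The statement in [16] has $|\chi_i|\ge1-\delta$; let $\delta\to0$ and use compactness.)

**Lemma 3.2.** *Let $w\ge1$ be measurable, $Z=\int w\,dG<\infty$, and $\|f\|_w=\sup|f|/w$. Let $\mathcal F$ be a class of bounded measurable functions having, for each $\varepsilon>0$, an $\varepsilon$-net of $\mathcal N(\varepsilon)<\infty$ of its own elements in this norm. Suppose that, for each $n\ge256$, every $f\in\mathcal F$ is within $\varepsilon_n$ of an element of a linear space $E_n$ with $\dim E_n\le n/128$. Suppose also that*
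$$\frac{\varepsilon_n}{\sqrt n}\sum_{j\ge0}2^{-j}\Big(1+\log^+\frac{2^{j+7}\mathcal N(2^{-j}\varepsilon_n)}{n}\Big)^{1/2}\le Kn^{-\gamma}(\log n)^\beta,\tag{3.4}$$
*where $\gamma>0$ and $\beta\ge0$. Then for each $N\ge256$ there is $\tilde G\in\mathcal P_N$ with*
$$\sup_{f\in\mathcal F}\Big|\int f\,d(G-\tilde G)\Big|\le C_{\gamma,\beta}KZN^{-\gamma}(\log N)^\beta.$$

**Proof.** The integrals of finitely many integrable functions can be matched by a finitely supported probability law [17]. Apply this to $w$ and a fine net of $\mathcal F$. At an arbitrarily small cost, we may thus replace $G$ by $\nu=\sum_{i\le n}\nu_i\delta_{s_i}$ with $\int w\,d\nu=Z$.

Suppose that $n>N$. We show how to remove an eighth of the atoms. The set $I=\{i:\nu_iw(s_i)\le2Z/n\}$ has at least $n/2$ elements. To a function $f$ we attach the vector $[f]=(\nu_if(s_i))_{i\in I}$.

Choose $J$ with $2^{-J}\le n^{-1/2}$. For $0\le j\le J$, let $\mathcal F_j$ be the $2^{-j}\varepsilon_n$-net. Assign to each $f\in\mathcal F_j$ a parent $f'$ with $\|f-f'\|_w\le2^{1-j}\varepsilon_n$. The parent lies in $\mathcal F_{j-1}$ if $j\ge1$, and in $E_n$ if $j=0$. Then
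$$\|[f-f']\|_2\le4Z2^{-j}\varepsilon_n/\sqrt n.$$
Give these vectors the threshold
$$c_j=4\big(\log^+(2^{j+7}\mathcal N(2^{-j}\varepsilon_n)/n)\big)^{1/2}.$$
Give the threshold $0$ to $[1]$, to $[w]$, and to the vectors attached to a basis of $E_n$. The sum in the Lovett–Meka condition is at most
$$\sum_{j\ge0}n2^{-j-7}+\frac n{128}+2\le\frac n{32}\le\frac{|I|}{16}.$$

Take the resulting $\chi\in[-1,1]^I$. After changing its sign if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $\nu_i$ by $(1+\chi_i)\nu_i$ for $i\in I$. The new measure is a probability law, has at most $7n/8$ atoms, and gives $w$ the same integral.

Approximate $f\in\mathcal F$ by an element of $\mathcal F_J$ and follow the parents down to $E_n$. The integral of $f$ changes by at most
$$Z2^{-J}\varepsilon_n+\frac{4Z\varepsilon_n}{\sqrt n}\sum_{j\le J}2^{-j}c_j\le17KZn^{-\gamma}(\log n)^\beta.$$
Repeat until at most $N$ atoms remain. The successive values of $n$ exceed $N$ and decrease at least geometrically, so the errors sum to the stated bound. □

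The third lemma is the main step in the scalar lower bound. For $\theta\in\mathbb R^q$, let $G^\theta$ be the image of $G$ under $s\mapsto\langle\theta,s\rangle$.

**Lemma 3.3.** *Let $q\ge2$ and $\Theta=\{1\}\times[0,1]^{q-1}$. For each $N$ there is a law $G$ on $[0,1]^q$ such that every $\tilde G\in\mathcal P_N$ on $[0,1]^q$ satisfies*
$$\sup_{\theta\in\Theta}W(G^\theta,\tilde G^\theta)\ge c_qN^{-\frac12-\frac1{2q}}.$$

**Proof.** Constants in this proof depend only on $q$. Let $\ell$ be a large integer, and put
$$M=\ell^q,\qquad\Gamma=\{1,\dots,\ell\}^q,\qquad\Gamma^+=\mathbb Z^q\cap[-\ell,2\ell]^q.$$
We dilate all laws by $\ell$, so that they live on $[0,\ell]^q$.

*Step 1: a seminorm.* Fix a nonzero, real, even Schwartz function $\psi$ whose Fourier transform $\hat\psi(\tau)=\int\psi(t)e^{-2\pi i\tau t}dt$ is supported in $1/8\le|\tau|\le1/4$. Give $\Omega=\Theta\times[0,q\ell]$ the uniform probability measure. For a finite signed measure $\sigma$ on $\mathbb R^q$, put
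$$U\sigma(\theta,t)=\int\psi(\langle\theta,z\rangle-t)\,\sigma(dz),\qquad\|\sigma\|_*=\ell^{1/2}\|U\sigma\|_{L^1(\Omega)}.$$
We identify summable sequences on $\mathbb Z^q$ with measures.

If $|h|\le1$, the function $y\mapsto\int_0^{q\ell}h(t)\psi(y-t)\,dt$ is Lipschitz with constant $\|\psi'\|_1$. Take $h$ to be the sign of $U(G-\tilde G)(\theta,\cdot)$ and average over $\theta$. In the original scale this gives
$$\sup_{\theta}W(G^\theta,\tilde G^\theta)\ge c\,\ell^{-1/2}\|G-\tilde G\|_*.\tag{3.5}$$

For a summable sequence $b$, let $\hat b(\zeta)=\sum_zb_ze^{-2\pi i\langle\zeta,z\rangle}$. Plancherel's theorem gives
$$\int_\Theta\int_{\mathbb R}|Ub|^2\,dt\,d\theta=\int_\Theta\int_{\mathbb R}|\hat\psi(\tau)|^2|\hat b(\tau\theta)|^2\,d\tau\,d\theta\le C\|b\|_2^2.$$
Indeed, on the support of $\hat\psi$ the map $(\tau,\theta)\mapsto\tau\theta$ is injective, has Jacobian $|\tau|^{q-1}\ge8^{1-q}$, and takes values in $[-1/4,1/4]^q$. By the Cauchy–Schwarz inequality,
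$$\|b\|_*\le C_1\|b\|_2.\tag{3.6}$$

Let $\omega=(\omega_z)_{z\in\Gamma}$ be independent uniform signs, and put $S(\theta,t)=\sum_{z\in\Gamma}\psi^2(\langle\theta,z\rangle-t)$. Summing first over $z_1$ gives $S\le C\ell^{q-1}$. Integrating first over $t$ gives $\int_\Omega S\ge c\ell^{q-1}$. Hence $\int_\Omega\sqrt S\ge c\ell^{(q-1)/2}$, and Khintchine's inequality yields
$$\mathbb E\|\omega\|_*\ge c_1\sqrt M.\tag{3.7}$$

*Step 2: a law far from all sparse sequences.* Talagrand's inequality [18] states that a convex function $f$ with Euclidean Lipschitz constant $\Lambda$ satisfies $\mathbb P(|f(\omega)-\mathbb Ef(\omega)|\ge t)\le Ce^{-ct^2/\Lambda^2}$, with absolute constants. For any fixed sequence $b$, symmetry gives $\mathbb E\|\omega+\mathbf 1_\Gamma-b\|_*\ge\mathbb E\|\omega\|_*$. By (3.6) and (3.7),
$$\mathbb P\big(\|\mathbf 1_\Gamma+\omega-b\|_*\le c_1\sqrt M/2\big)\le Ce^{-c_2M}.\tag{3.8}$$

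Given a small $\eta>0$, call $b$ *sparse* if it is supported on at most $2\eta M$ points of $\Gamma^+$. For each support, the ball $\|b\|_*\le(2C_1+c_1)\sqrt M$ has a $c_1\sqrt M/4$-net of at most $C^{2\eta M}$ points. There are at most $(C/\eta)^{2\eta M}$ supports. Fix $\eta$ so small that these nets together have at most $e^{c_2M/2}$ points, and that $C_1\sqrt\eta\le c_1/16$.

For large $\ell$, (3.8) and a union bound provide one $\omega$ such that
$$\|\mathbf 1_\Gamma+\omega-b\|_*\ge c_1\sqrt M/4\quad\text{for all sparse }b.$$
Sequences outside the ball satisfy this automatically, because $\|\mathbf 1_\Gamma+\omega\|_*\le2C_1\sqrt M$. In particular, $\mathbf 1_\Gamma+\omega\ne0$. Normalize this sequence, whose total mass is at most $2M$, to a probability law $G$. Then
$$\|G-b\|_*\ge\frac{c_1}{8\sqrt M}\quad\text{for all sparse }b.\tag{3.9}$$

*Step 3: every law in $\mathcal P_N$ is nearly sparse.* The atoms of $\tilde G$ need not lie on the lattice. Fix a real Schwartz function $\phi$ on $\mathbb R^q$ such that $\hat\phi=1$ on $[-1/4,1/4]^q$ and $\hat\phi$ is supported in $(-1/2,1/2)^q$. Poisson summation gives
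$$\sum_{z\in\mathbb Z^q}\phi(y-z)e^{2\pi i\langle\zeta,z\rangle}=e^{2\pi i\langle\zeta,y\rangle},\qquad\zeta\in[-1/4,1/4]^q.$$
The function $y\mapsto\psi(\langle\theta,y\rangle-t)$ is a superposition of these exponentials. Therefore $U\tilde G=Ub$, where $b_z=\int\phi(y-z)\,\tilde G(dy)$.

Choose an integer $R$ with $\sup_y\sum_{z:|y-z|>R}|\phi(y-z)|\le\eta$. Split $b=b'+b''$ according to whether $|y-z|\le R$ in the integral. Then $b'$ has at most $(2R+1)^qN$ nonzero entries, and $\|b''\|_1\le\eta$.

Move into $b'$ all entries of $b''$ of modulus greater than $1/M$. There are at most $\eta M$ of them. For large $\ell$, the rapid decay of $\phi$ ensures that the new $b'$ is supported in $\Gamma^+$. What remains satisfies $\|b''\|_2^2\le\eta/M$.

Take the least $\ell$ that is large enough for the preceding arguments and satisfies $(2R+1)^qN\le\eta M$. Then $M\le CN$ and $b'$ is sparse. By (3.6) and (3.9),
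$$\|G-\tilde G\|_*\ge\frac{c_1}{8\sqrt M}-C_1\sqrt{\frac\eta M}\ge\frac{c_1}{16\sqrt M}.$$
Together with (3.5), this proves the lemma. □

We will also use the multilinear interpolation basis $(\lambda_j)$ of a grid $\{0,1/\ell,\dots,1\}^q$. These functions are nonnegative and sum to one, and at most $2^q$ of them are nonzero at any point. The interpolant of values bounded by $1$ has Lipschitz constant at most $2q\ell$.

**Proof of Theorem 1.** *Upper bounds.* By (3.1), it suffices to bound $\mathbb W_F(G,\tilde G)$.

(a) Let $k\le d$. Divide $\mathbf S$ into $\lfloor N^{1/k}\rfloor^k$ equal cubes and move the mass of each cube to its centre. Then $\mathbb W_F\le CN^{-1/k}$.

(b) Let $2\le d<k$, and let $\tilde G$ be the empirical law of $N$ samples from $G$. For any law on $[0,1]^d$, the mean Kantorovich distance to its empirical law is at most $C(\log N/N)^{1/2}$ if $d=2$, and at most $CN^{-1/d}$ if $d\ge3$ [19]. Apply this to the image of $G$ under $F(x,a,\cdot)$.

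Changing one sample changes that distance by at most $1/N$. By the bounded differences inequality, taking the maximum over a $1/N$-net of $\mathfrak X\times A$ adds at most $C(\log N/N)^{1/2}$ to the mean. Passing from the net to all $(x,a)$ adds at most $N^{-1}\big(2L+\int\bar L_1\,d(G+\tilde G)\big)$, whose mean is at most $C/N$. Some realization of $\tilde G$ therefore satisfies the required bound.

(c) Let $d=1$ and $q=\min\{k,p+2\}$. We apply Lemma 3.2 with $w=1+\bar L_1$ to
$$\mathcal F=\{u(F(x,a,\cdot)):u\in\mathcal U,\ (x,a)\in\mathfrak X\times A\}.$$
Assumption 2 gives
$$\|u(F(x,a,\cdot))-u(F(z,b,\cdot))\|_w\le|x-z|+L|a-b|.\tag{3.10}$$
The class $\mathcal U$ has uniform $\varepsilon$-nets of size $e^{C/\varepsilon}$, so $\log\mathcal N(\varepsilon)\le C/\varepsilon$.

There are two ways to approximate $\mathcal F$ within $C\varepsilon$ by a linear space. Functions that are constant on cubes of side $\varepsilon$ in $\mathbf S$ form a space of dimension at most $C\varepsilon^{-k}$. Alternatively, take the span of the functions $\mathbf 1_B(F(x,a,\cdot))$, where $(x,a)$ runs over an $\varepsilon$-net and $B$ over a partition of $[0,1]$ into intervals of length at most $\varepsilon$. This space can be taken of dimension at most $C\varepsilon^{-p-2}$.

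Thus we may take $\varepsilon_n=Cn^{-1/q}$. The left side of (3.4) is then at most $C(\varepsilon_n/n)^{1/2}\le Cn^{-1/2-1/(2q)}$, as required.

*Lower bounds.* By Lemma 3.1, it suffices to find $\Phi$ and $G$ for which $\mathbb W_\Phi(G,\tilde G)$ is at least of the claimed order for all $\tilde G\in\mathcal P_N$. A small constant $\kappa>0$ will ensure the range and Lipschitz conditions of that lemma. Unused coordinates of the disturbance are ignored, since projection does not increase the number of atoms.

(d) Let $q=\min\{d,k\}$, let $\Phi=\kappa(s_1,\dots,s_q,0,\dots,0)$, and let $G$ be uniform on $[0,1]^q$. The cubes of radius $\frac12(2N)^{-1/q}$ around the atoms of $\tilde G$ cover at most half of the mass of $G$. Testing with the distance to the atoms gives $\mathbb W_\Phi\ge cN^{-1/q}$. This settles every case except $d=1<k$ and $d=2<k$.

(e) Let $d=1<k$ and $q=\min\{k,p+2\}$. Put
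$$\Phi(x,a',s)=\kappa\Big(s_1+xs_2+\sum_{i=1}^{q-2}a'_is_{i+2}\Big).\tag{3.11}$$
Then $\mathbb W_\Phi=\kappa\sup_{\theta\in\Theta}W(G^\theta,\tilde G^\theta)$, and Lemma 3.3 applies. Here, and in (d) with $d=1$, the recursion (3.2) has the stated affine form.

(f) Let $d=2<k$. Take grids of mesh $1/\ell$ in $[0,1]^3$ and in $\mathfrak X$. They have $M=(\ell+1)^3$ and $M'=(\ell+1)^2$ nodes, with bases $(\lambda_j)$ and $(\lambda'_i)$. Choose $\ell$ large, with $32N\le M\le CN$. Let $G$ be uniform on the first grid, and put
$$\Phi(x,s)=\kappa\Big((s_1,s_2)+\frac1\ell\sum_{i,j}\zeta_{ij}\lambda'_i(x)\lambda_j(s)\Big),$$
where the $\zeta_{ij}$ are independent and uniform on $[0,1/2]^2$. At each state node $x_i$, the image of $G$ consists of $\ell+1$ independent uniform points in each of $(\ell+1)^2$ squares. The squares have side $\kappa/(2\ell)$, and their mutual distances are at least this large.

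Fix $\tilde G\in\mathcal P_N$, and let $W_i$ be the distance between the images of $G$ and $\tilde G$ at $x_i$. The set $J=\{j:\int\lambda_j\,d\tilde G>0\}$ has at most $8N\le M/4$ elements. Condition on all $\zeta_{ij}$ with $j\in J$. This fixes the images of $\tilde G$. In at least half of the squares, at least half of the points remain random.

Let $P_j$, $j\notin J$, be the remaining points at $x_i$, and let $P'_j$ be independent copies. The triangle inequality gives, conditionally,
$$\mathbb EW_i\ge\frac1{2M}\,\mathbb E\sup_{u\in\mathcal U}\sum_{j\notin J}\big(u(P_j)-u(P'_j)\big).$$
For two independent samples of $n\ge2$ uniform points in the unit square, the corresponding supremum has mean at least $c\sqrt{n\log n}$. This is the theorem of Ajtai, Komlós and Tusnády [20], in its dual form.

Normalize the optimal test function in each square to vanish at the centre. Because the squares are separated, these functions glue to a single $1$-Lipschitz function. Hence
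$$\mathbb EW_i\ge cM^{-1}\ell^2\cdot\ell^{-1}\sqrt{\ell\log\ell}\ge c_3(\log M/M)^{1/2}.$$

Each of the at most $MM'$ remaining variables changes the average of the $W_i$ by at most $\kappa/(\ell MM')$. By the bounded differences inequality, this average is below $\frac12c_3(\log M/M)^{1/2}$ with probability at most $\exp(-c\ell^4\log\ell)$.

Rounding positions and weights gives a $1/M$-net of $\mathcal P_N$, for the metric $W$, with at most $M^{CN}\le\exp(C\ell^3\log\ell)$ elements. For large $\ell$, one realization of $\Phi$ therefore works for the whole net. Since $\Phi$ is Lipschitz in $s$, it works for all of $\mathcal P_N$, with an error of at most $1/M$. □

If the reward is given in advance, only one value function needs to be integrated accurately. The next theorem determines the resulting gain.

**Theorem 2.** *For the class defined by Assumptions 1 and 2, and for $N\ge2$,*
$$\mathcal R_N\asymp\begin{cases}N^{-\frac12-\frac1{d+p}},& d+p\le k,\\[2pt] N^{-\frac12-\frac1k}\sqrt{\log N},& d+p>k.\end{cases}$$

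**Proof.** Put $D=d+p$ and $q=\min\{D,k\}$.

*Upper bound.* Apply Lemma 3.2 with $w=1+\bar L_1$ to $\mathcal F=\{V_*(F(x,a,\cdot))\}$. By Proposition 2.1 and (3.10), $\mathcal N(\varepsilon)\le C(1+\varepsilon^{-D})$. Using either the span of a net or the functions constant on small cubes of $\mathbf S$, we may take $\varepsilon_n=Cn^{-1/q}$.

If $D\le k$, then $\mathcal N(2^{-j}\varepsilon_n)\le C2^{jD}n$, and the series in (3.4) is bounded. If $D>k$, the series is at most $C\sqrt{\log n}$. Proposition 2.1 now gives both upper bounds.

*Lower bound.* Take grids of mesh $1/\ell$ in $[0,1]^q$ and in $[0,1]^D$. They have $M=(\ell+1)^q$ and $M'=(\ell+1)^D$ nodes, with bases $(\lambda_j)$ and $(\lambda'_i)$. Choose $\ell$ large, with $2^{q+3}N\le M\le CN$. For a matrix $\sigma$ with $|\sigma_{ij}|\le1$, put
$$\Phi(y,s)=\Big(\frac18+\frac\kappa\ell\sum_{i,j}\sigma_{ij}\lambda'_i(y)\lambda_j(s)\Big)e_1,\qquad u(z)=z_1.$$
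Let $G$ have weights $\nu_j$ on the first grid. For $\tilde G\in\mathcal P_N$, the numbers $\tilde\nu_j=\int\lambda_j\,d\tilde G$ form a probability vector with at most $M/8$ nonzero entries. The left side of (3.3) is at least
$$\frac\kappa\ell\max_i\langle\sigma_i,\tilde\nu-\nu\rangle,\tag{3.12}$$
where $\sigma_i$ is the $i$th row.

Suppose that $D\le k$, so that $M'=M$. Let $M_0\in(M/4,M/2]$ be a power of two, and let $\nu$ be uniform on the first $M_0$ nodes. Put into $\sigma$ the rows of a Hadamard matrix $H$ of order $M_0$ and their negatives, and fill the other entries with zeros. Let $b$ consist of the first $M_0$ coordinates of $\tilde\nu-\nu$. At least half of them equal $-1/M_0$. Hence the maximum in (3.12) is at least
$$\|Hb\|_\infty\ge\|b\|_2\ge(2M_0)^{-1/2}.$$

Suppose that $D>k$, so that $M'\ge M^{1+1/k}$. Let $\nu$ be uniform on all nodes, and let the $\sigma_{ij}$ be independent uniform signs. For fixed $\tilde\nu$, at least half of the coordinates of $\tilde\nu-\nu$ equal $-1/M$. The other coordinates contribute an independent symmetric term to $\langle\sigma_i,\tilde\nu-\nu\rangle$. The standard lower bound for binomial tails therefore gives, for small $c$ and large $M$,
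$$\mathbb P\big(\langle\sigma_i,\tilde\nu-\nu\rangle\ge c(\log M/M)^{1/2}\big)\ge M^{-1/(2k)}.$$
All rows fail with probability at most $\exp(-M^{1+1/(2k)})$. The admissible vectors $\tilde\nu$ have a $1/M$-net in $\ell_1$ with at most $(3M)^M$ elements. For large $M$, some matrix thus makes the maximum in (3.12) at least $\frac c2(\log M/M)^{1/2}$ for every admissible $\tilde\nu$.

In both cases, (3.12) exceeds a number $g$ of the claimed order for all $\tilde G\in\mathcal P_N$. Neither $u$ nor $g$ depends on $\tilde G$, so Lemma 3.1 supplies a single reward. □

**Remark 3.1.** The upper bounds $CN^{-1/2-1/(2p+4)}$ for $\mathcal D_N$ with $d=1$, and $CN^{-1/2-1/(d+p)}$ for $\mathcal R_N$, use neither the geometry of $\mathbf S$ nor continuity in $s$. They hold for every $k$ with the same constants. The law in Theorem 1 does not depend on $r$ or $\alpha$, whereas the law in Theorem 2 is built from $V_*$. We make no claim about the cost of computing either law.

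## 4 Examples

**Example 1.** This example shows that on an unbounded state space, all finitely supported laws can fail. Let $\mathfrak X=\mathbb R$, $A=\{0,1\}$ and $\alpha=1/5$, and let $G$ be uniform on $[0,1]$. With $\pi$ now denoting the usual constant, put
$$X_t=\xi_tX_{t-1}+\pi a_t,\qquad r(x,a)=\cos x-\alpha\,\mathbb E\cos(\xi x+\pi a)-\tfrac1{10}\mathbf 1\{a=0\}.$$
The reward is bounded and Lipschitz, and $V_*(x)=\cos x$. Choosing the action $0$ costs $1/10$.

Let $\tilde G$ be any finitely supported law on $[0,1]$, and put $h(x)=\int\cos(sx)\,(\tilde G-G)(ds)$. Suppose that $\tilde f_*\equiv1$. Since $|h|\le2$, we have $\|\tilde V_*-V_*\|\le2\alpha/(1-\alpha)=1/2$. Therefore
$$\tilde Q(x,0)-\tilde Q(x,1)\ge-\tfrac1{10}+2\alpha h(x)-\alpha.$$
Dirichlet's theorem on simultaneous approximation gives $\limsup_{x\to\infty}h(x)=1$. The right side is thus positive for some $x$, which contradicts the optimality of $\tilde f_*$. By (2.2),
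$$\sup_{x\in\mathbb R}\Delta(x)\ge1/10\quad\text{for every finitely supported }\tilde G\text{ on }[0,1].$$

This process meets the conditions listed in [1, Example 3], and $W(G,\tilde G)$ can be arbitrarily small. The inequality stated at the end of that example therefore does not hold in general. The reason is that the Lipschitz constant of $F$ in $s$ equals $|x|$, so condition (3.17) of [1] fails. Theorem 2 of [1] is not affected.

**Example 2.** Take the affine process (3.2), (3.11) with $k=2$ and $p=0$. For the worst law $G$, its order is $N^{-3/4}$. We show that for the uniform law on $[0,1]^2$, there is $\tilde G\in\mathcal P_N$ with
$$\sup_r\sup_x\Delta(x)\le CN^{-1}\log^2N.\tag{4.1}$$
Beck and Chen [21] used lattices to obtain a small half-plane discrepancy on average over directions. We need a bound in every direction, and use a projective image of a lattice.

For $n\ge2$ and $n\le i\le2n$, put $b_i=2-2n/i$. Let $w_i$ be the weights of the trapezoidal rule on $[0,1]$ with nodes $b_i$. Let $\tilde G$ give mass $w_i/i$ to each of the points
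$$\big((j-\tfrac12)/i,\ b_i\big),\qquad j=1,\dots,i.$$
There are at most $3n^2$ atoms.

Write $H(z)=\min\{z^+,1\}$ and $\rho(z)=\lfloor z+\frac12\rfloor-z$. For $x\in[0,1]$, the distribution functions of $s_1+xs_2$ under $\tilde G$ and $G$ differ at $t\in[0,2]$ by
$$\Big(\sum_iw_iH(t-xb_i)-\int_0^1H(t-xb)\,db\Big)+\sum_{i\in I(t)}\frac{w_i}i\,\rho\big(i(t-2x)+2nx\big).$$
Here $I(t)=\{i:0\le t-xb_i\le1\}$ is an interval of integers.

The first term is $O(n^{-2})$. Indeed, the mesh is at most $2/n$, and the derivative of $b\mapsto H(t-xb)$ has variation at most $2$.

In the second term, truncate the Fourier series of $\rho$ at frequency $n^2$. The remainder of the series has $L^2$ norm $O(1/n)$, and $\sum_iw_i/i\le1/n$. Thus the truncation costs $O(n^{-2})$ in $L^1(dt)$.

The sequence $w_i/i$ is $O(n^{-2})$ and is monotone apart from its end terms. By summation by parts, the frequency $l$ contributes at most
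$$\frac C{l\,n^2}\min\Big\{n,\ \frac1{\operatorname{dist}(l(t-2x),\mathbb Z)}\Big\}.$$
Its integral over $t\in[0,2]$ is at most $Cl^{-1}n^{-2}\log n$. Summing over $l\le n^2$ bounds the $L^1$ distance between the two distribution functions by $Cn^{-2}\log^2n$, uniformly in $x$. This distance is the Kantorovich distance, so (3.1) with $n=\lfloor\sqrt{N/3}\rfloor$ gives (4.1).
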